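# Linear Maximization Is Statistically Efficient for Degree-Constrained Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial semi-bandits whose $d$ items are the edges of a simple graph on $n$ vertices, and whose decisions are the subgraphs that satisfy bounds and parity conditions on the degrees. Examples are matchings in arbitrary graphs, $b$-matchings, flows, and paths in acyclic graphs. The algorithm CUCB maximizes one linear function per round. Its known regret bound is $\mathcal O(dm\ln T/\Delta_{\min})$, where $m$ is the size of a decision, and the factor $m$ has motivated costlier algorithms that need independent rewards. We prove that, when the optimal decision is unique, CUCB has regret $\mathcal O(n^2(\ln n)^3\ln T/\Delta_{\min}+d)$, at every horizon and for any dependence between items. On dense graphs this replaces $m$ by a polylogarithmic factor, and the bound is optimal up to that factor. If degrees may be constrained modulo 3 instead of modulo 2, the phenomenon disappears for all algorithms: a regret of order $n^3/(\Delta_{\min}(\ln n)^4)$ becomes unavoidable, even with independent rewards.

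## 1 Introduction

In a combinatorial semi-bandit, a learner knows a set $\mathcal X\subset\{0,1\}^d$ and selects one decision $x(t)\in\mathcal X$ in each round $t=1,\dots,T$. A random vector $Z(t)\in[0,1]^d$ with unknown mean $\theta$ is then drawn. The learner earns $Z(t)^\top x(t)$ and sees the entries of $Z(t)$ that it selected. Its performance is measured by the regret

$$R(T)=T\max_{x\in\mathcal X}\theta^\top x-\sum_{t=1}^T\mathbb E\big(\theta^\top x(t)\big).$$

The cheapest standard algorithm, CUCB, has a regret bound proportional to $dm$. For independent rewards, ESCB lowers this to $d(\ln m)^2$, but it solves an NP-hard problem in every round. Cuvelier, Combes and Gourdin [5] gave a polynomial-time approximation of ESCB, and asked for the optimal trade-off between regret and computation.

**Contribution.** We show that, up to logarithmic factors, there is no such trade-off on dense instances of the general matching problem of Edmonds and Johnson with a unique optimum: CUCB already has the optimal worst-case regret. We also show that the bound fails for every algorithm just outside this class.

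Section 2 gives the model and Section 3 reviews earlier work. Section 4 states the regret bounds, and Section 5 proves the combinatorial theorem behind them. Section 6 contains the lower bounds and Section 7 concludes. The remaining proofs are in the appendix.

## 2 Combinatorial Semi-Bandits

### 2.1 Model

The vectors $Z(t)$ are i.i.d. over time. Their entries may depend on each other in any way. We identify a decision with its set of items, and write $w(F)=\sum_{e\in F}w_e$ for a vector $w$ and a set $F$.

Let $m=\max_{x\in\mathcal X}|x|$. The gap of $x$ is $\Delta_x=\max_{y\in\mathcal X}\theta^\top(y-x)$, and $\Delta_{\min}$ is the smallest positive gap. An item is *tied* if it belongs to some optimal decisions but not to all of them. We denote the number of tied items by $d_0$, so that $d_0=0$ when the optimal decision is unique.

### 2.2 Combinatorial Sets of Interest

A *bidirected graph* $G=(V,E)$ is a loopless multigraph in which each edge has a sign, $+$ or $-$, at each of its two ends. Its incidence matrix $A$ has the corresponding two entries $\pm1$ in each column. It is *simple* if these columns are distinct. An undirected graph has only $+$ signs. An arc of a directed graph has one sign of each kind.

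A set of decisions is *degree-constrained* if

$$\mathcal X=\{x\in\{0,1\}^E:(Ax)_u\in B_u\text{ for all }u\in V\},$$

where $G$ is simple and each $B_u$ is a finite arithmetic progression of integers. We put $n=|V|$ and $d=|E|$. The common difference of $B_u$ is its *step*, and a singleton has step 1. All the following sets have steps at most 2.

**Matchings.** In any undirected graph, take $B_u=\{0,1\}$, or $B_u=\{1\}$ for perfect matchings.

**$b$-matchings, factors and edge covers.** Take each $B_u$ to be an interval.

**Subgraphs with prescribed parities.** Take progressions of step 2. This includes T-joins.

**Flows and source-destination paths.** In a directed graph, let $B_u$ contain only the supply of $u$. In an acyclic graph, one unit of flow gives the source-destination paths.

### 2.3 Optimization Problems

**Linear maximization.** Problem $(P_1)$ is to maximize $a^\top x$ over $x\in\mathcal X$. It can be solved in polynomial time when all steps are at most 2 [9, 20]. With the sets $\{1\}$ and $\{0,3\}$ it contains exact cover by 3-sets, so step 3 makes it NP-hard.

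**Gap splitting.** This second problem appears only in the analysis. Call $w\in(0,\infty]^d$ *admissible* if, for every $x\in\mathcal X$, some optimal decision $y$ satisfies $w(x\setminus y)\le\Delta_x$. Define

$$\kappa=\inf\Big\{\sum_e\frac1{w_e}:w\text{ is admissible}\Big\}.$$

The uniform choice $w_e=\Delta_{\min}/m$ gives $\kappa\le dm/\Delta_{\min}$.

## 3 Related Work and Contribution

CUCB goes back to [10, 3]. Kveton et al. [15] proved the bound $\mathcal O(dm\ln T/\Delta_{\min})$ and showed that it is tight on disjoint paths with correlated rewards. The factor $m$ can be removed for matroids [14].

For independent rewards, ESCB [4, 8] and its approximation AESCB [5] have leading term $d(\ln m)^2\ln T/\Delta_{\min}$. Similar leading terms were later obtained for Thompson sampling [18, 25]. Experimental design gives $d\ln T/\Delta_{\min}$ [23], and asymptotically optimal strategies can be computed for several structures [6]. The finite-time bounds among these contain further terms, which are at least of order $n^3/\Delta_{\min}$ for the perfect matchings of a complete graph. At horizons polynomial in $n$, they therefore give no polynomial improvement over [15].

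**Our Main Contribution.** We bound the regret of CUCB in terms of the number of vertices alone, for every degree-constrained set with steps at most 2. To our knowledge, no bound of order $n^2\,\mathrm{polylog}(n)\ln T/\Delta_{\min}+d$ valid at all horizons was known for this class, for any algorithm, even with independent rewards. Table 1 compares the bounds.

| Algorithm | Rewards | Order of $\Delta_{\min}R(T)$ | Work per round |
|---|---|---|---|
| CUCB [15] | arbitrary | $dm\ln T$ | one call to $(P_1)$ |
| ESCB [4, 8] | independent | $d(\ln m)^2(\ln T+m\ln\ln T)$ | an NP-hard problem |
| AESCB [5] | independent | as for ESCB | many budgeted maximizations |
| Thompson sampling [25] | independent | $d(\ln m)(\ln T+dm\ln\ln T)$ | one call to $(P_1)$ |
| CUCB, Theorem 4.2 | arbitrary | $n^2(\ln n)^3\ln T$ | one call to $(P_1)$ |

*Table 1: Regret with a unique optimal decision. Terms that do not depend on $T$ are omitted.*

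Several ingredients come from earlier work.

- Charging regret to items above a threshold is a known device [24, 7]. Zimmert, Luo and Wei [26] use the dual of the gap splitting problem, and bound it by $\mathcal O(dm/\Delta_{\min})$ in general.
- Edge weights with a small sum of reciprocals drive the maximum flow algorithm of [1].
- Proposition 5.3 is a weighted, bidirected relative of the fact that a simple Eulerian digraph with $d$ arcs has a cycle of length $\mathcal O(n^2/d)$ [11]. We contract tight cuts as Seymour does [21], and prune graphs as Mader does [17].
- The lower bound matches moments as in support size estimation [19], using a measure on the squares in the spirit of [22].

## 4 The CUCB Algorithm and Its Regret

### 4.1 The CUCB Algorithm

Let $N_e(t)$ be the number of samples of item $e$ before round $t$, and let $\hat\theta_e(t)$ be their average.

**Definition 4.1 (CUCB).** In round $t$, CUCB selects any maximizer of $\bar\theta(t)^\top x$ over $\mathcal X$. Here $\bar\theta_e(t)=1$ if $N_e(t)=0$, and otherwise

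$$\bar\theta_e(t)=\hat\theta_e(t)+\beta_e(t),\qquad \beta_e(t)=\sqrt{\frac{3\ln t}{2N_e(t)}}.$$

### 4.2 Regret Analysis of CUCB

**Theorem 4.2 (Regret of CUCB).** *There is a universal constant $c_1$ such that, for every degree-constrained set with $n\ge2$ vertices and steps at most 2, every reward distribution and every $T\ge1$,*

$$R(T)\le\frac{c_1n^2(\ln n)^3+48\,m\,d_0}{\Delta_{\min}}\,\ln T+5d.$$

If the optimum is unique and $d=\Omega(n^2)$, the leading term is $\mathcal O(d(\ln d)^3\ln T/\Delta_{\min})$. The constant produced by the proof is large, and we have not optimized it.

For the matchings and paths treated in [5], ties can be handled in full.

**Theorem 4.3 (Ties).** *For the matchings or perfect matchings of a simple bipartite graph, and for the source-destination paths of a simple directed acyclic graph, Theorem 4.2 holds without the term $48md_0$, with a larger universal constant $c_1$.*

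Both theorems rest on the following reduction, proved in Appendix A.

**Proposition 4.4.** *For every $\mathcal X\subset\{0,1\}^d$ and $T\ge1$, CUCB satisfies $R(T)\le24\,\kappa\ln T+5d$.*

The bound on $\kappa$ also applies to other algorithms. When the optimum $x^\star$ is unique, the algorithm of [26, Theorem 1] has stochastic regret $\mathcal O(C_{sto}\ln T+m^2/\Delta_{\min})$ and adversarial regret $\mathcal O(\sqrt{mdT})$, where

$$C_{sto}=\max_{\alpha\ge0}\Big\{\sum_{e\notin x^\star}\Big(\sum_{x\ni e}\alpha_x\Big)^{1/2}-\sum_x\alpha_x\Delta_x\Big\}.$$

Since $\sqrt a-wa\le1/(4w)$, we have $C_{sto}\le\kappa/4$. Its leading term therefore improves in the same way.

### 4.3 Theorem 4.2: Sketch of Proof

The difference between a decision and an optimal one is a union of alternating closed trails. Take the best gap splitting $w$. Its Lagrange multipliers form a mixture of trails whose $w$-length equals their gap. This mixture puts mass $1/w_e^2$ on item $e$.

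If $\kappa$ is too large, the items of comparable mass contain a dense, well-connected graph. We use that graph to recombine pieces of many trails into one trail of $w$-length less than $\Delta_{\min}$. If the new trail can be subtracted from the mixture, then its gap equals its length, which is a contradiction.

Odd cycles cause two difficulties. A short trail may fail to be subtractable, so we first contract tight cuts. Joining trails may also repeat an edge, so we build a cheap bridgeless network and apply a theorem of Kotzig.

## 5 Gap Splitting in Bidirected Graphs

A *trail* is a walk with no repeated edge in which consecutive edges have opposite signs at the vertex between them. In a *closed trail*, which is nonempty, this also holds for the last and first edges. A *circulation* is an edge set $z$ with $Az=0$. Pairing the $+$ ends with the $-$ ends at each vertex shows that the circulations are the edge-disjoint unions of closed trails.

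**Theorem 5.1.** *Let $G$ be a bidirected graph with real edge costs $\gamma$. Let $I$ be a set of edges with distinct columns, whose ends lie among $n\ge2$ vertices. Suppose that all closed trails have nonnegative cost, and that those meeting $I$ have cost at least $\Delta>0$. Then there is $w\in(0,\infty]^I$ such that*

$$w(C\cap I)\le\gamma(C)\ \text{ for every closed trail }C,\qquad\sum_{e\in I}\frac1{w_e}=\mathcal O\Big(\frac{n^2(\ln n)^3}{\Delta}\Big).$$

The implied constant is universal. In particular, it does not depend on the size of the rest of $G$.

### 5.1 From Theorem 5.1 to Theorem 4.2

Fix an optimal decision $x^\star$. Reverse both signs of each edge of $x^\star$, and call the new matrix $A'$. Put $\gamma_e=\theta_e$ on $x^\star$ and $\gamma_e=-\theta_e$ elsewhere. The symmetric difference $z=x\oplus x^\star$ then satisfies $A'z=Ax-Ax^\star$, and $\gamma(z)=\Delta_x$ for $x\in\mathcal X$.

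Write $B_u-(Ax^\star)_u=\{-is,\dots,0,\dots,js\}$, where $s$ is the step. Add a vertex $\rho$ and the following edges of cost zero.

- If $s=1$, add $i+j$ edges $u\rho$ with sign $+$ at $\rho$. At $u$, give $i$ of them sign $+$ and $j$ of them sign $-$.
- If $s=2$, add $i$ loops at $u$ with signs $++$ and $j$ loops with signs $--$.
- At $\rho$, add as many loops with signs $--$ as there are edges to $\rho$.

Subdivide each loop by a new vertex, at which its two halves have opposite signs.

Every circulation of this graph restricts on $E$ to $x\oplus x^\star$ for some $x\in\mathcal X$. Conversely, every such set extends to a circulation. Indeed, the new edges can balance each $u\in V$. The imbalance left at $\rho$ is even because every column has an even sum, so the loops at $\rho$ cancel it.

Let $I$ be the set of items that lie in no optimal decision. Their columns are unchanged, so Theorem 5.1 applies with $\Delta=\Delta_{\min}$. Summing over the trails of a circulation gives

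$$w(x\cap I)\le\Delta_x\ \text{ for all }x\in\mathcal X,\qquad \sum_{e\in I}\frac1{w_e}=\mathcal O\Big(\frac{n^2(\ln n)^3}{\Delta_{\min}}\Big).\tag{1}$$

Give weight $w_e/2$ to the items of $I$, weight $\Delta_{\min}/(2m)$ to the tied items, and weight $\infty$ to the others. This vector is admissible: take $y=x$ if $x$ is optimal, and $y=x^\star$ otherwise. Proposition 4.4 now gives Theorem 4.2. ∎

### 5.2 Three Classical Results

Let $\delta(S)$ be the set of edges with exactly one end in $S$. Let $\mathcal K(G)$ be the cone generated by the indicator vectors $\chi_C$ of the closed trails.

**The cone of closed trails.** By Edmonds and Johnson [9; 20, Chapter 36], the convex hull of the circulations consists of the $z\in[0,1]^E$ such that $Az=0$ and $z(F)-z(\delta(S)\setminus F)\le|F|-1$ for all $S\subset V$ and all $F\subset\delta(S)$ of odd size. Keeping the constraints that are active at the origin gives (see also [2])

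$$\mathcal K(G)=\{v\ge0:\ Av=0,\ \ v_e\le v(\delta(S)\setminus e)\text{ for all }S\subset V,\ e\in\delta(S)\}.\tag{2}$$

**Kotzig's theorem** [13]. A nonempty graph with exactly one perfect matching has a bridge in that matching.

It follows that *a nonempty bridgeless bidirected graph with both signs at every vertex contains a closed trail*. To see this, form a graph on the ends of the edges. Join the two ends of each edge, which gives a perfect matching. Also join any two ends of opposite sign at the same vertex. The ends at each vertex induce a connected graph, so no matching edge is a bridge. There is thus a second perfect matching, hence an alternating cycle, and this cycle is a closed trail.

**Jain's theorem** [12]. Consider an undirected graph with edge lengths $\ell\ge0$ and a set $W$ of at least two vertices. Suppose that $z\in[0,1]^E$ gives weight at least 2 to every cut separating two vertices of $W$. Then some 2-edge-connected subgraph contains $W$ and has length at most $2\ell^\top z$.

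### 5.3 Short Trails from Dense Subgraphs

Call a nonempty simple undirected graph *$k$-robust* if all its degrees are at least $k$, and every cut with more than $k/2$ vertices on each side has at least $k^2$ edges.

**Claim 5.2.** *A simple undirected graph with at most $n$ vertices and more than $3nk$ edges has a $k$-robust subgraph.*

**Proof.** Maintain disjoint induced subgraphs, called pieces, starting from the whole graph. While possible, delete a vertex of degree less than $k$ in its piece, or split a piece along a cut that violates the definition.

The sum over the pieces $Q$ of $(2|V(Q)|/k-1)^+$ never increases, and it drops by one at each split. So there are at most $2n/k$ splits, which lose at most $2nk$ edges. Deletions lose at most $nk$ edges. Some edge remains, and its piece is $k$-robust. ∎

Let $v\in\mathcal K(G)$. A closed trail $C$ is *removable* from $v$ if $v-\varepsilon\chi_C\in\mathcal K(G)$ for some $\varepsilon>0$.

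To allow contractions, we define a *$k$-block* of $(G,v)$ as a $k$-robust graph $U$ on at most $n$ vertices, together with a map $\phi:V(U)\to V(G)$, such that:

1. each vertex of $G$ has at most $k/2$ preimages;
2. the edges $uu'$ of $U$ with $\phi(u)\ne\phi(u')$, called *visible*, are identified with distinct edges of $G$ joining $\phi(u)$ to $\phi(u')$;
3. each visible edge $e$ has sign $+$ at both ends and satisfies $1\le v_e\le4$.

**Proposition 5.3.** *Let $k\ge12$, and let $v=\sum_C\alpha_C\chi_C$ be a positive combination of closed trails with $\sum_C\alpha_C<k^2/2$. Suppose that $(G,v)$ has a $k$-block. Then, for all edge lengths $w\ge0$, some closed trail $D$ is removable from $v$ and satisfies*

$$w(D)\le5032\,\ln(4n)\,\frac{w^\top v}{k^2}.$$

**Proof.** We use induction on $|V(G)|$. Delete the edges with $v_e=0$.

**Step 1: tight cuts have a small side.** Call a pair $(S,e_0)$ with $e_0\in\delta(S)$ *tight* if $v_{e_0}=v(\delta(S)\setminus e_0)$. Each trail of the combination then satisfies this constraint of (2) with equality. So it either avoids $\delta(S)$, or meets it in $e_0$ and exactly one other edge.

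Hence $v(\delta(S))\le2\sum_C\alpha_C<k^2$, and fewer than $k^2$ edges of $U$ leave $\phi^{-1}(S)$. By robustness, after replacing $S$ by its complement if necessary, we have $|\phi^{-1}(S)|\le k/2$. From now on, $S$ denotes such a side.

The edge $e_0$ is not visible. Otherwise $\phi^{-1}(S)$ would contain a vertex, at least $k/2+1$ visible edges would leave $S$, and $v(\delta(S)\setminus e_0)\ge6>v_{e_0}$.

**Step 2: contraction.** Suppose that some tight pair has $|S|\ge2$. Form $G'$ by contracting $S$ to one vertex and deleting the set $E(S)$ of its inner edges. At the new vertex, give $e_0$ sign $-$ and all other edges sign $+$. Each trail of the combination disappears or becomes a closed trail of $G'$. By Step 1, $U$ is still a $k$-block. Thus the restriction $v'$ of $v$ satisfies the hypotheses.

For each $f\in\delta(S)\setminus e_0$, choose a trail $C_f\ni f$ of the combination whose inner part $P_f=C_f\cap E(S)$ is shortest. Put $w'_f=w_f+w(P_f)$, and keep the other lengths. Then $w'^\top v'\le w^\top v$.

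Induction gives a short trail $D'$ removable from $v'$. If $D'$ avoids the new vertex, set $D=D'$. Otherwise it passes there once, through $e_0$ and some $f$, and we set $D=D'\cup P_f$. In both cases $D$ is a closed trail of $G$ with $w(D)=w'(D')$.

To see that $D$ is removable, take $\varepsilon$ small and write $v'-\varepsilon\chi_{D'}$ as a combination of closed trails of $G'$. If $D'$ uses $f$, also reduce $\alpha_{C_f}$ by $\varepsilon$. For each $f'\in\delta(S)\setminus e_0$, the trails of $G'$ through $f'$ now have the same total weight as the original trails through $f'$. Any trail of the first kind, completed by the inner part of any trail of the second kind, is a closed trail of $G$. Pair them in proportion to their weights. Then add the trails of $G'$ that avoid the new vertex, and the original trails inside $S$. The result is $v-\varepsilon\chi_D$.

We may therefore assume that $S$ is a single vertex in every tight pair. There $e_0$ carries half of $v(\delta(S))$, so it is the only edge of its sign, and every circulation satisfies the constraint with equality. By (2), *every closed trail is now removable*. It remains to find a short one.

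**Step 3: links.** Take each trail $C$ of the combination that has a visible edge, and delete its visible edges. Call the resulting trails *links*, and give each of them weight $\alpha_C$. A link is nonempty and has sign $-$ at both extremities. Each extremity is followed in $C$ by an end of a visible edge, and we attach it to the corresponding vertex of $U$.

Let $\deg(u)$ be the degree of $u$ in $U$, and let $\deg'(u)$ count its visible edges. Let $\pi(u)$ be the total weight of the extremities attached to $u$. This equals the $v$-mass of the visible edges at $u$, so

$$k/2\le\deg(u)/2\le\deg'(u)\le\pi(u)\le4\deg'(u).$$

Put $\Lambda=w^\top v$, and let $a(u)$ be the average length of the visible edges at $u$. The visible edges have total length at most $\Lambda$, so $\sum_u\pi(u)a(u)\le8\Lambda$.

Among the links starting at $u$, choose one, $L_u$, that minimizes $w(L_u)+2a(u^+)$, where $u^+$ is the vertex attached to its other extremity. Call the minimum $g(u)$. Averaging over all links, in both directions, gives

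$$\sum_u\pi(u)g(u)\le2\Lambda+2\sum_u\pi(u)a(u)\le18\Lambda.$$

Define lengths on $U$ by $\ell_{uu'}=w_{uu'}+g(u)+g(u')$, taking $w_{uu'}=0$ if the edge is not visible. Their total is at most $\Lambda+\sum_u\deg(u)g(u)\le37\Lambda$.

**Step 4: a cheap dominating network.** Call a visible edge *cheap at $u$* if it is incident to $u$ and has length at most $2a(u)$. Every $u$ has at least $k/4$ cheap edges.

Put each vertex of $U$ in a set $W$ independently, with probability $p=\min\{1,4\ln(4n)/k\}$. By a union bound, with probability at least $3/4$, every vertex has a cheap edge whose other end is in $W$. Define

$$z_e=\frac2{k^2}+\frac4k\,|e\cap W|\ \le1 .$$

Every cut separating two vertices of $W$ has $z$-weight at least 2. Indeed, either it has at least $k^2$ edges, or one side has at most $k/2$ vertices. In the second case, a vertex of $W$ on that side has at least $k/2$ edges in the cut.

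We have $\mathbb E(\ell^\top z)\le34\ln(4n)\cdot37\Lambda/k^2$. By Markov's inequality, we can fix $W$ so that the cheap edges exist and $\ell^\top z$ is at most twice this bound. Then $W$ contains both ends of a visible edge. Jain's theorem gives a 2-edge-connected subgraph $F$ of $U$ that contains $W$, with

$$\ell(F)\le5032\ln(4n)\,\Lambda/k^2.$$

**Step 5: a closed trail.** The visible edges of $F$ form a 2-edge-connected subgraph $H_0$ of $G$. Its vertex set is $\phi(V(F))$, which has at least two elements. For each $u\in V(F)$, add the link $L_u$, followed by a cheap edge from $u^+$ to $W$. Call the resulting graph $H$. Then

$$w(H)\le w(H_0)+\sum_{u\in V(F)}g(u)\le\ell(F).$$

Each addition is a trail with both extremities in $H_0$. A bridge of $H$ would lie outside $H_0$ and have all of $H_0$ on one side. The added trail containing it would then have to use it twice, which is impossible. So $H$ is bridgeless.

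A vertex of $H_0$ has sign $+$ from $H_0$ and sign $-$ from a link. Any other vertex of $H$ is interior to an added trail, so it also has both signs. By Kotzig's theorem, $H$ contains a closed trail, and its length is at most $\ell(F)$. ∎

### 5.4 Proof of Theorem 5.1

Give weight $\infty$ to the edges of $I$ that lie on no closed trail, and drop them from $I$. We may assume that $I$ is still nonempty.

Minimize $\sum_{e\in I}1/w_e$ over $w>0$, subject to $w(C\cap I)\le\gamma(C)$ for all closed trails $C$. The feasible set is nonempty and bounded, and the objective diverges as a coordinate tends to zero. So the minimum is attained. Write its value as $\tau\Delta$, and extend the minimizer $w$ by zero outside $I$.

The Karush–Kuhn–Tucker conditions give a vector $v\in\mathcal K(G)$ with

$$v_e=w_e^{-2}\ \text{ for }e\in I,\qquad(\gamma-w)^\top v=0 .$$

Among these vectors, choose one that minimizes $\sum_ev_e$.

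Since $\gamma-w$ is nonnegative on $\mathcal K(G)$, every trail $C$ removable from $v$ has $w(C)=\gamma(C)$. It also meets $I$, by the minimality of $v$. Therefore

$$w(C)\ge\Delta\quad\text{for every removable closed trail }C.\tag{3}$$

Write $v=\sum_C\alpha_C\chi_C$ with positive coefficients. These trails are removable, and $w^\top v=\tau\Delta$. So (3) gives $\sum_C\alpha_C\le\tau$, and in particular $v_e\le\tau$ for all $e$.

For $j\ge0$, define

$$I_j=\{e\in I:4^{-j-1}\tau<v_e\le4^{-j}\tau\},\qquad k_j=71\cdot2^{j+1}\sqrt{\ln(4n)}.$$

We claim that $|I_j|\le12nk_j$. Suppose not. By averaging, we can choose one sign per vertex so that more than $3nk_j$ edges of $I_j$ have the chosen sign at both ends. Reversing all signs at a vertex preserves trails, so we may assume that the chosen signs are $+$. These edges have distinct columns and thus form a simple undirected graph.

By Claim 5.2, they contain a $k_j$-block for the vector $4^{j+1}v/\tau$. The coefficients of this vector sum to at most $4^{j+1}<k_j^2/2$. Proposition 5.3 then gives a removable trail of length at most $5032\Delta/71^2<\Delta$, contradicting (3).

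Each $I_j$ therefore contributes at most $1704\,n\sqrt{\tau\ln(4n)}$ to $\sum_{e\in I}\sqrt{v_e}$. Since $|I|\le2n^2$, the sets with $j\ge\lceil\log_2n\rceil$ contribute at most $2n\sqrt\tau$ in total. Hence

$$\tau\Delta=\sum_{e\in I}\sqrt{v_e}\le1706\,n\lceil\log_2n\rceil\sqrt{\tau\ln(4n)}.$$

Squaring gives $\tau\Delta\le1706^2n^2\lceil\log_2n\rceil^2\ln(4n)/\Delta$. ∎

## 6 Lower Bounds

**The factor $n^2$ is necessary.** Consider the perfect matchings of a complete graph with $n\ge4$ even, and let $0<\Delta\le1/8$. Take independent Bernoulli rewards with mean $1/2$ on one perfect matching and $(1-\Delta)/2$ elsewhere, so that $\Delta_{\min}=\Delta$.

Raising the mean of any other edge by $2\Delta$ puts it in every optimal decision. By the usual change of measure [16, 4], an algorithm with subpolynomial regret on every instance samples each such edge $\Omega(\ln T/\Delta^2)$ times. Each sample costs $\Delta/2$, so the regret is $\Omega(n^2\ln T/\Delta)$ as $T\to\infty$.

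**Step 3 is harder for every algorithm.** Take a cycle $a_1,\dots,a_K$, the edges $a_iu_i$, and a complete bipartite graph between $u_1,\dots,u_K$ and $K$ further vertices. Use the degree set $\{0,3\}$ at each $a_i$, the set $\{1\}$ at each $u_i$, and $\{0,\dots,K\}$ elsewhere. Here $n=3K$.

The resulting set $\mathcal X_K$ has one decision $x^0$ made of the $2K$ edges that touch the cycle. Every other decision selects one of the $K$ bipartite edges at each $u_i$.

**Theorem 6.1.** *There is a universal constant $c_2>0$ such that the following holds for all large $K$, all $0<\Delta\le1$ and all $T\ge K^3/\Delta^2$. For every algorithm on $\mathcal X_K$, there is an instance with independent Bernoulli rewards on which either*

1. *$R(T)\ge T\Delta/4$, or*
2. *the optimal decision is unique, $\Delta_{\min}\ge\Delta$, and $R(T)\ge c_2K^3/(\Delta(\ln K)^4)$.*

The proof is in Appendix C. A worst-case guarantee $\mathrm{poly}(n)\,T^\beta$ with $\beta<1$, such as that of CUCB [15], excludes the first case at a horizon polynomial in $n/\Delta$. Hence no algorithm with such a guarantee satisfies the bound of Theorem 4.2 for step 3, whatever its running time. The statistical threshold is at the same step as the computational threshold of Section 2.3.

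## 7 Conclusion

For degree constraints with steps at most 2 and a unique optimum, one linear maximization per round gives the optimal worst-case regret up to a factor $(\ln n)^3$, without any independence between items. We leave two questions open. (i) Can the term $md_0$ be removed for the whole class, as it can for bipartite matchings and paths? (ii) What is the correct power of $\ln n$ in the regret of CUCB?

## Appendix A. Proof of Proposition 4.4

Let $w$ be admissible. Let $\xi_e(t)$ be the indicator of the event that $N_e(t)\ge1$ and $|\hat\theta_e(t)-\theta_e|>\beta_e(t)$. Hoeffding's inequality and a union bound over $N_e(t)$ give $\mathbb E\,\xi_e(t)\le2(t-1)t^{-3}$. So $\sum_t\mathbb E\,\xi_e(t)\le3/2$.

Fix a round and omit $t$. We always have $\theta_e-\bar\theta_e\le\xi_e$. Moreover, $\bar\theta_e-\theta_e$ is at most $1$ if $N_e=0$, and at most $2\beta_e+\xi_e$ otherwise.

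Let $x$ be the selected decision, and let $y$ be optimal with $w(x\setminus y)\le\Delta_x$. Since $\bar\theta^\top x\ge\bar\theta^\top y$,

$$\Delta_x\le\sum_{e\in x\setminus y}(\bar\theta_e-\theta_e)+\sum_{e\in y\setminus x}(\theta_e-\bar\theta_e).$$

Substituting this in $\Delta_x\le2\Delta_x-w(x\setminus y)$ yields

$$\Delta_x\le2\sum_e\xi_e+2\,|\{e\in x:N_e=0\}|+\sum_{e\in x:\,N_e\ge1}(4\beta_e-w_e)^+.$$

Over all rounds, the first two terms contribute at most $3d+2d$ in expectation. In the last term, item $e$ contributes at most

$$\sum_{s\ge1}\Big(\sqrt{\tfrac{24\ln T}{s}}-w_e\Big)^+\le\int_0^\infty\Big(\sqrt{\tfrac{24\ln T}{s}}-w_e\Big)^+ds=\frac{24\ln T}{w_e}.$$

Take the infimum over $w$. ∎

## Appendix B. Proof of Theorem 4.3

It suffices to bound $\kappa$ for the perfect matchings of a simple bipartite graph, by two reductions.

- For all matchings, take two copies of the graph and join corresponding vertices by edges of mean zero. Perfect matchings become pairs $(x,x')$ covering the same vertices, with gap $\Delta_x+\Delta_{x'}$. Considering $(x,x)$ shows that half of an admissible vector, restricted to the first copy, is admissible.
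- For paths, create a left copy of each vertex except the destination, and a right copy of each vertex except the source. Arcs join left copies to right copies, and an edge of mean zero joins the two copies of each internal vertex. By acyclicity, perfect matchings correspond to paths.

Let the bipartite graph have sides $L,R$ and $n$ vertices. Let $H$ be the union of the optimal matchings. The edges outside $H$ are handled by (1), so we need weights on $H$. Fix a suboptimal perfect matching $x$, and put $q=\Delta_x/\Delta_{\min}$.

**Few vertices are exposed.** We claim that $x\cap H$ misses at most $q$ left vertices of each component of $H$.

Linear programming duality gives reduced costs $r\ge0$ with $r(x')=\Delta_{x'}$ for all perfect matchings $x'$. They vanish on $H$, so every perfect matching of $H$ is optimal. Fix one, $M$. Direct all edges from $L$ to $R$, and add the reversed edges of $M$. Each component of $H$ is then strongly connected, and $x$ together with the reverse of $M$ forms disjoint cycles.

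From each exposed left vertex of a component, follow its cycle until the first return to that component. These paths are arc-disjoint. Each closes inside the component to an alternating cycle with an edge outside $H$, so its reduced cost is at least $\Delta_{\min}$. The claim follows.

**Bundles.** Call a vertex set $S$ within a component *closed* if it contains all the $H$-neighbors of its left vertices. Its *surplus* is $\sigma(S)=|S\cap R|-|S\cap L|$. Every perfect matching of $H$ has exactly $\sigma(S)$ edges in $\delta(S)$. By the claim, $x\cap H$ has at most $\sigma(S)+q$.

Let $Q$ be an induced subgraph of a component, with at least one edge. A closed set *splits* $Q$ if it contains a left vertex of $Q$ and misses a right vertex of $Q$. Choose a splitting set $S$ of least surplus $\sigma_Q$, and call $E(Q)\cap\delta(S)$ the *bundle* of $Q$. If no closed set splits $Q$, its bundle is $E(Q)$ and $\sigma_Q=\infty$.

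**Claim B.1.** *Give weights $\omega_i>0$ to finitely many bundles. Let $h_e$ be the largest weight of a bundle containing $e$, or $0$ if there is none. Then some optimal $y$ satisfies $h((x\cap H)\setminus y)\le3q\sum_i\omega_i$.*

**Proof.** Work in one component, and restrict $x$ to its edges. Let $y$ be a perfect matching of the component that maximizes $h(x\cap y)$. Duality gives numbers $\lambda$ such that $\lambda_u-\lambda_{u'}\ge h_e\mathbf 1\{e\in x\}$ for each edge $e=uu'$ with $u\in L$, with equality on $y$.

Put $J_e=[\lambda_{u'},\lambda_u)$. Each level set $\{\lambda\le s\}$ is closed, and $e$ crosses it exactly when $s\in J_e$. Writing $\sigma_s$ for its surplus, we get $h(x\cap y)=\int\sigma_s\,ds$.

Assign each $e\in x$ with $h_e>0$ to a bundle of weight $h_e$ that contains it. We will choose a set $J'_e\subset J_e$ of measure $h_e$. Let $a_i(s)$ count the edges assigned to bundle $i$ with $s\in J'_e$, and let $a=\sum_ia_i$. Since $a(s)\le\sigma_s+q$,

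$$h(x\setminus y)=\int(a(s)-\sigma_s)\,ds\le q\sum_i\int\frac{a_i(s)}{\sigma_s+q}\,ds.$$

It remains to make the $i$-th integral at most $3\omega_i$. Let bundle $i$ come from $Q$. Put $\Gamma=\{s:\sigma_s<\sigma_Q\}$, and let $s_0$ be the least value of $\lambda$ on the left vertices of $Q$. Let $\Gamma_0$ consist of the $s\in\Gamma$ such that the part of $\Gamma$ between $s$ and $s_0$ has measure at most $\omega_i$. Then $\Gamma_0$ has measure at most $2\omega_i$.

A level $s\ge s_0$ in $\Gamma$ does not split $Q$, so its level set contains every right vertex of $Q$. Hence, for $e\in E(Q)$, whenever $J_e$ contains a point $s\in\Gamma$, it contains all points of $\Gamma$ strictly between $s$ and $s_0$. So either $J_e\cap\Gamma\subset\Gamma_0$, or $J_e\cap\Gamma_0$ has measure at least $\omega_i$. In both cases we can choose $J'_e$ disjoint from $\Gamma\setminus\Gamma_0$.

The integrand is at most 1, so $\Gamma_0$ contributes at most $2\omega_i$. Outside $\Gamma$ the denominator is at least $\sigma_Q+q$, and the bundle has at most $\sigma_Q+q$ edges of $x$. That part contributes at most $\omega_i$. ∎

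**Covering by bundles.** For each power of two $k\le n$, start with the components of $H$ as pieces and repeat the following.

- If a vertex has degree less than $k$ in its piece, delete it.
- Otherwise, take a piece $Q$ and record its bundle with weight $k/n$. Divide $Q$ along the chosen splitting set, or drop $Q$ if there is none.

Both parts of a divided piece have at least $k$ vertices, and a dropped piece has at least $2k$. So $\sum_Q(|V(Q)|/k-1)^+$ falls by at least one per bundle. There are thus at most $n/k$ bundles, and they cover all but at most $nk$ edges. For $k=1$ they cover every edge.

Let $\nu=\lfloor\log_2n\rfloor+1$ be the number of values of $k$, and define $h$ from all these bundles. It does not depend on $x$. The bundle weights sum to at most $\nu$. At most $2nk$ edges have $h_e=k/n$, so $\sum_{e\in H}1/h_e\le2n^2\nu$.

Use the weights $\Delta_{\min}h_e/(6\nu)$ on $H$, and half of the weights (1) elsewhere. By Claim B.1, this vector is admissible. The edges of $H$ contribute at most $12n^2\nu^2/\Delta_{\min}$ to its sum of reciprocals. Proposition 4.4 completes the proof. ∎

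## Appendix C. Proof of Theorem 6.1

**Two priors.** Let $r=\lceil\log_2(20K)\rceil$, let $X\sim\mathrm{Bin}(2r,1/2)$, and put $J=(X-r)^2$. Let $P_0$ and $P_1$ be the laws of $J$ given that $X-r$ is even and odd, respectively.

The $2r$-th finite difference of a polynomial of degree less than $2r$ vanishes. So $P_0$ and $P_1$ have the same moments of every order less than $r$. Also $P_1(J=0)=0$, whereas

$$g:=P_0(J=0)=2\cdot4^{-r}\binom{2r}{r}\ge r^{-1/2}.$$

Put $\varepsilon=4\Delta/(gK)$. Call the $K$ bipartite edges at $u_i$ a *row*. Under prior $b\in\{0,1\}$, each row independently draws $J$ from $P_b$. It gives mean $1/2+\varepsilon$ to a uniformly random set of $J$ of its edges, and mean $1/2$ to the others. Under both priors, the edges of $x^0$ have equal means, with total $K/2+K\varepsilon-\Delta$.

Under prior 1, $x^0$ has gap $\Delta$. Under prior 0, for large $K$, Chebyshev's inequality shows that at least $gK/2$ rows have $J=0$, with probability at least $9/10$. In that event $x^0$ is the unique optimum and $\Delta_{\min}\ge\Delta$.

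Set

$$s=\lfloor(36r\varepsilon)^{-2}\rfloor,\qquad h=\lfloor K/(48r)\rfloor,\qquad\tau=hs.$$

Then $\tau=\Omega(K^3/(r^4\Delta^2))$ and $\tau\le T/2$. Let $\mathcal E$ be the event that the algorithm selects decisions other than $x^0$ in more than $\tau$ of the $T$ rounds. We show below that its probabilities under the two priors differ by at most $1/10$.

If $\mathcal E$ has probability at most $1/2$ under prior 1, the average regret under that prior is at least $T\Delta/4$, and case 1 holds. Otherwise, under prior 0, both $\mathcal E$ and the event above occur with probability at least $3/10$. Some instance in that event then has regret at least $3\tau\Delta/10$, and case 2 holds.

**The priors are hard to distinguish.** The event $\mathcal E$ is determined after at most $\tau$ samples from each row, so we stop the algorithm there. Change the prior one row at a time, treating all other rewards as internal randomness.

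Fix a row, and give each of its edges a stream of samples. Let $\mu_0$ and $\mu_1$ be the laws of a stream with means $1/2$ and $1/2+\varepsilon$. For a set $Q$ of edges, consider the signed product measure with factor $\mu_1-\mu_0$ on $Q$ and $\mu_0$ elsewhere. Let $b_t$ be its value on $\mathcal E$, averaged over all $Q$ of size $t$. Expanding $\mu_1=\mu_0+(\mu_1-\mu_0)$ gives

$$\mathbb P(\mathcal E\mid J)=\sum_t\binom Jt b_t.\tag{4}$$

We bound $b_t$ for $t\le r^2\le K/2$. Let $\mu'$ be the law of a stream whose first $s$ samples have mean $1/2$ and whose later samples have mean $1/2+\varepsilon$. Pinsker's inequality gives $\|\mu_1-\mu'\|_1\le3\varepsilon\sqrt s$. Write $\mu_1-\mu_0=(\mu_1-\mu')+(\mu'-\mu_0)$ and expand. Consider a term in which the second factor occurs on a set $Q'\subset Q$ of size $t'$.

Call an edge *opened* once it has been sampled more than $s$ times. At most $h$ edges are opened. Since $\mu'$ and $\mu_0$ agree on the first $s$ samples, a history has zero mass unless all of $Q'$ is opened.

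Bound $|\mu'-\mu_0|$ by $\mu'+\mu_0$, and normalize all the factors. In absolute value, the term is at most $(3\varepsilon\sqrt s)^{t-t'}2^{t'}$ times the probability of opening all of $Q'$, in an experiment where the streams of $Q'$ have law $(\mu'+\mu_0)/2$.

Given $Q\setminus Q'$, the set $Q'$ is uniform among the remaining edges, of which there are at least $K/2$. Until it is opened, an edge of $Q'$ behaves exactly like any other remaining edge. Opening edges is therefore sampling without replacement, and the probability is at most $(2h/K)^{t'}$. Summing over the terms,

$$|b_t|\le\Big(3\varepsilon\sqrt s+\frac{4h}K\Big)^t\le(6r)^{-t}.$$

The terms of (4) with $t<r$ have the same expectation under $P_0$ and $P_1$. Changing one row thus changes the probability of $\mathcal E$ by at most

$$\sum_{t\ge r}\binom{r^2}{t}(6r)^{-t}\le\sum_{t\ge r}(\mathrm e/6)^t\le2^{1-r}\le\frac1{10K}.$$

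Summing over the $K$ rows completes the proof. ∎
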